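# Sketched Policy Gradients: The Intrinsic Dimension of Gaussian Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions are needed to represent the optimisation landscape of a Gaussian policy. For any bounded reward, in any dimension, consider the expected return of all mean shifts within KL divergence $K$ of the initial policy. We prove that a random subspace of dimension $O(K^2/\varepsilon^2)$, drawn without looking at the reward, reproduces this whole landscape to accuracy $\varepsilon$. Optimal values, gradient norms, curvature and the barriers between local maxima are all approximately preserved. The dimension is optimal up to a constant, even among reductions that know the reward. As applications, analytic policy gradient updates can be simulated by sampling at a cost independent of the dimension. The best return in the KL ball can also be matched using $e^{K+O(\sqrt K)}$ rollouts at fixed accuracy, and this exponent is sharp.

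## 1 Introduction

*Policy gradient* methods improve a stochastic policy, most often a Gaussian, using the returns of its own samples (Williams, 1992; Sehnke et al., 2010). When the noise is $d$-dimensional, the score function estimator has variance of order $d$. The standard sample complexity bounds inherit this dependence, either explicitly or through a variance parameter (Vemula et al., 2019; Montenegro et al., 2024; Paczolay et al., 2026).

One remedy is to integrate analytically. *Expected policy gradients* (Ciosek & Whiteson, 2018) do so for quadratic critics, and Fellows et al. (2018) use Fourier analysis to cover trigonometric and radial basis critics. Their aim is low variance for arbitrary problems. They name two obstacles to it: a tractable critic can be biased, and a finite approximation can create spurious local optima.

Experiments suggest another remedy. Policies and language models can be trained inside small random subspaces (Li et al., 2018; Aghajanyan et al., 2021), and Gaussian search with small populations can fine-tune billions of parameters (Qiu et al., 2025). Existing explanations rely on a property of the particular problem. The objective may depend on a few linear coordinates (Wang et al., 2016), its curvature may have low effective rank (Malladi et al., 2023; Liang et al., 2026), or its level sets may have large Gaussian width (Larsen et al., 2022).

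In this paper, we show that Gaussian policies need no such property. The reward may be any bounded measurable function. Restricting the policy to a random subspace gives a new Gaussian policy problem, which we call the *sketch*. Within KL divergence $K$ of the start, it has the same landscape as the original up to error $\varepsilon$ once its dimension is of order $K^2/\varepsilon^2$ (Theorem 1). The guarantee is uniform and two-sided, so the sketch neither loses good policies nor creates deep spurious optima. No reduction can use a smaller order of dimension (Theorem 2). To our knowledge, no such analogue of the lemma of Johnson & Lindenstrauss (1984) was known for optimisation landscapes.

Several ingredients come from earlier work. The substitution that defines the sketch is due to Ghazi et al. (2018), who showed that it preserves correlations between low-degree polynomials. Measuring a function by the Gaussian width of its set of gradients is an idea of Eldan (2018), where small width is a hypothesis. Here we prove that it always holds. Our uniform bounds use changes of measure in the style of PAC-Bayesian chaining (Audibert & Bousquet, 2007).

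## 2 Background

Throughout, $C$ denotes an absolute constant that may change between occurrences. The vectors $\xi,\zeta$ are standard Gaussian, $|\cdot|$ is the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 Policy Gradient Methods

Let $R:\mathbb R^d\to[0,1]$ be Borel measurable. A *rollout* at $a$ returns a fresh random variable in $[0,1]$ with mean $R(a)$. The policy $\mathcal N(x,sI)$ has expected return
$$J_s(x)=\mathbb E\,R(x+\sqrt s\,\xi),\qquad J=J_1 .$$
After an affine change of coordinates, any nondegenerate initial Gaussian policy is $\mathcal N(0,I)$. The ball $|x|\le B$ then consists of the mean shifts within KL divergence $K=B^2/2$ of it. This model covers three settings.

- **A critic at one state.** If $R=\hat Q(\mathsf s,\cdot)$, then $\nabla J$ is the integral that expected policy gradients evaluate.
- **Parameter noise.** If $a$ is the weight vector of an arbitrary controller and $R(a)$ is its normalised return, then $J$ is the true objective. The environment and horizon are arbitrary.
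- **Action noise.** Suppose the action at step $h$ is $W_h\phi(\mathsf s_h)+\xi_h$, with unit-norm features and one matrix per step. Perturbing all entries of all $W_h$ by standard Gaussians gives the same trajectory distribution, so this is a case of parameter noise.

Differentiating the Gaussian density and applying Cauchy–Schwarz to $R-\frac12$ gives, for $|v|\le1$ and $k\ge1$,
$$\Big|\frac{d^k}{dh^k}J_s(x+hv)\Big|\le \frac{\sqrt{k!}}{2s^{k/2}}. \tag{1}$$

### 2.2 Gaussian Harmonic Analysis

The *Mehler operator* $T_\rho f(\zeta)=\mathbb E_\xi f(\rho\zeta+\sqrt{1-\rho^2}\,\xi)$ multiplies Hermite polynomials of degree $k$ by $\rho^k$. This rule defines it on polynomials for complex $\rho$ as well. Besides textbook facts, we use two published theorems.

*Complex hypercontractivity* (Weissler, 1979; Epperson, 1989). For $p\ge2$ and $u\in\mathbb C$, put $N_p(u)^2=(p-1)(\operatorname{Re}u)^2+(\operatorname{Im}u)^2$. If $N_p(wu)\le N_p(u)$ for all $u$, then $T_w$ is a contraction on Gaussian $L^p$ in every dimension.

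*Matrix deviation* (Liaw et al., 2017). Let $G$ be a $d\times m$ matrix of independent standard Gaussians and let $\mathcal C\subset\mathbb R^d$ be bounded. With probability at least $1-2e^{-t}$,
$$\sup_{g\in\mathcal C}\big||G^\top g|-\sqrt m\,|g|\big|\le C\Big(\mathbb E\sup_{g\in\mathcal C}|\langle g,\zeta\rangle|+\sqrt t\,\sup_{g\in\mathcal C}|g|\Big). \tag{2}$$

The Rényi divergence $D_2(Q\|Q_0)=\log\mathbb E_{Q_0}(dQ/dQ_0)^2$ is additive over products. For $0<s\le s_0$, a Gaussian integral gives
$$D_2\big(\mathcal N(\mu,sI_k)\,\|\,\mathcal N(0,s_0I_k)\big)\le \frac k2\log\frac{s_0}s+\frac{|\mu|^2}{s_0}. \tag{3}$$

The following three lemmas are proved in Appendix A.

**Lemma 1 (Mehler Differences).** *Let $f$ take values in $[0,1]$, let $p\ge2$, and let $\rho,\rho',\rho\pm h\in[-\frac34,\frac34]$. Then*
$$\|T_\rho f-T_{\rho'}f\|_p\le C\sqrt p\,|\rho-\rho'|,\qquad \|T_{\rho+h}f+T_{\rho-h}f-2T_\rho f\|_p\le Cph^2 .$$

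**Lemma 2 (Spherical Averages).** *Let $m\ge2$, let $e\in\mathbb R^m$ be a unit vector, and let $\omega$ be uniform on the unit sphere of $e^\perp$. Suppose $\mathbb E_\zeta\varphi(\zeta)=0$ and $\|\varphi(\zeta)\|_p\le\Lambda p$ for all $p\ge2$. Then, over the randomness of $G$,*
$$\|\mathbb E_\omega\varphi(G\omega)\|_p\le C\Lambda\big(\sqrt{p/m}+p/m\big).$$
*The function $\varphi$ may depend on $Ge$, provided the hypotheses hold for every value of $Ge$.*

**Lemma 3 (Change of Measure).** *Let $p\ge4$, let $Q_0$ be a fixed probability measure, and let $X(q)$ be a jointly measurable random field with $\|X(q)\|_p\le\Lambda$ for every $q$. With probability at least $1-e^{-p}$, all $Q$ with $D_2(Q\|Q_0)\le p$ simultaneously satisfy $(\mathbb E_{q\sim Q}X(q)^2)^{1/2}\le e^2\Lambda$.*

## 3 Main Result

In this section, we construct the sketch and show that its dimension is optimal. Draw a $d\times m$ standard Gaussian matrix $G$ once. The sketched policy with mean $y\in\mathbb R^m$ samples $u\sim\mathcal N(y,I_m)$ and plays $Gu/|u|$. Its return is
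$$J^G(y)=\mathbb E_{u\sim\mathcal N(y,I_m)}\,R\big(Gu/|u|\big).$$
This is again a Gaussian policy problem with a reward in $[0,1]$. Each of its rollouts costs one rollout of the original problem.

To compare landscapes in different dimensions, write $\mathbb B_k$ for the closed ball of radius $B$ in $\mathbb R^k$.

**Definition.** Functions $J$ on $\mathbb R^d$ and $J'$ on $\mathbb R^m$ are *$(B,\varepsilon)$-equivalent* if there is a compact convex set $\Gamma=-\Gamma\subset\mathbb B_d\times\mathbb B_m$ that projects onto both balls and satisfies $|J(x)-J'(y)|\le\varepsilon$ for all $(x,y)\in\Gamma$.

The set $\Gamma$ plays the role of the graph of a rotation. Every policy on either side has a partner, and by convexity the segments joining partners are also matched.

**Theorem 1 (Landscape Sketching).** *Let $R:\mathbb R^d\to[0,1]$ be measurable, $B\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose*
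$$m\ge C\,\frac{B^2\big(B^2+\log(1/\delta)\big)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, the functions $J$ and $J^G$ are $(B,\varepsilon)$-equivalent, through a set $\Gamma$ that also satisfies*
$$\big|J_{1-|y|^2/m}\big(Gy/\sqrt m+v\big)-J(x+v)\big|\le\varepsilon\qquad\text{for all }(x,y)\in\Gamma,\ |v|\le B. \tag{4}$$

Inequality (4) lifts any sketched policy $y$ to an explicit isotropic Gaussian policy in $\mathbb R^d$ with almost the original variance. The landscape around this lift is the landscape around the partner $x$.

*Proof.* Put
$$t=4+\log(1/\delta),\qquad b=B/\sqrt m,\qquad \Delta=B(B+\sqrt t)/\sqrt m .$$
By taking the constant in the hypothesis large, we may assume $b\le\frac1{10}$, $B^4\le m$ and $64B^2+t\le m$. It then suffices to prove both bounds with $C\Delta$ in place of $\varepsilon$. Let $n\sim\mathcal N(0,I_m/m)$. Chebyshev's inequality gives
$$\mathbb P(|n|>u)\le 4/(mu^4)\qquad(u\ge2). \tag{5}$$

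**Step 1: Typical noise leaves the whole landscape in place.** For $\rho\in(0,\frac12]$, let $\mathcal A_\rho$ be the set of $\zeta\in\mathbb R^d$ such that, for all $x\in\mathbb R^d$,
$$|\langle\nabla J(x),\zeta\rangle|\le C_0(1+|x|),\qquad |J_{1-\rho^2}(x+\rho\zeta)-J(x)|\le C_0\,\rho\,(1+|x|). \tag{6}$$
We claim that $\mathcal A_\rho$ has Gaussian measure at least $\frac12$ for an absolute constant $C_0$.

The two quantities in absolute values are the averages, over $a\sim\mathcal N(x,I/2)$, of
$$X_1(a)=\langle\nabla J_{1/2}(a),\zeta\rangle,\qquad X_2(a)=J_{1/2-\rho^2}(a+\rho\zeta)-J_{1/2}(a).$$
For fixed $a$, (1) gives $\|X_1(a)\|_p\le C\sqrt p$. Also $X_2(a)=(T_{\sqrt2\rho}f-T_0f)(\zeta)$ with $f=R(a+\cdot/\sqrt2)$, so Lemma 1 gives $\|X_2(a)\|_p\le C\sqrt p\,\rho$.

For each $k\ge0$, apply Lemma 3 to both fields with $Q_0=\mathcal N(0,I/2)$ and $p=4^{k+1}$. By (3), this covers all $|x|\le2^k$, with bounds $C2^k$ and $C2^k\rho$. The failure probabilities sum to less than $\frac12$, which proves the claim.

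Condition (6) is closed in $(\rho,\zeta)$. Hence $\mathcal A_\rho$ is closed and the distance to it is jointly measurable.

**Step 2: The set $\Gamma$.** Let $\mathcal C$ be the closed convex hull of the vectors $\pm\nabla J(x)/(1+|x|/B)$ for $x\in\mathbb R^d$. Define the seminorm $\|w\|_*=\max_{g\in\mathcal C}\langle g,w\rangle$. Integrating along a segment gives
$$|J(x)-J(x')|\le\big(1+\max(|x|,|x'|)/B\big)\,\|x-x'\|_* . \tag{7}$$
By (1), $\|w\|_*\le|w|/2$. By (6), $\|\zeta\|_*\le C_0B$ with probability at least $\frac12$. Gaussian concentration therefore gives $\mathbb E\|\zeta\|_*^2\le CB^2$.

Put $A=G/\sqrt m$. With probability at least $1-3e^{-t}$,
$$\eta:=B\sup_{g\in\mathcal C}\big||A^\top g|-|g|\big|\le C\Delta,\qquad W:=\big(\mathbb E_n\|Gn\|_*^2\big)^{1/2}\le CB. \tag{8}$$
The first bound is (2). The second follows from concentration, because $\mathbb EW^2=\mathbb E\|\zeta\|_*^2$ and $W$ is $m^{-1/2}$-Lipschitz in the entries of $G$. Define
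$$\Gamma=\{(x,y)\in\mathbb B_d\times\mathbb B_m:\ \|Ay-x\|_*\le\eta\}.$$
This set is compact, convex and symmetric. For $x\in\mathbb B_d$, the minimax theorem gives
$$\min_{y\in\mathbb B_m}\|x-Ay\|_*=\max_{g\in\mathcal C}\big(\langle g,x\rangle-B|A^\top g|\big)\le\eta .$$
For $y\in\mathbb B_m$, it gives
$$\min_{x\in\mathbb B_d}\|Ay-x\|_*=\max_{g\in\mathcal C}\big(\langle A^\top g,y\rangle-B|g|\big)\le\eta .$$
Thus $\Gamma$ projects onto both balls.

**Step 3: The lifted return is almost harmonic.** For $z\in\mathbb R^m$ with $|z|\le\frac12$, define
$$F_a(z)=J_{1/2-|z|^2}(a+Gz),\qquad H(v,z)=\mathbb E_{a\sim\mathcal N(v,I/2)}F_a(z)=J_{1-|z|^2}(v+Gz).$$
Set both to zero for $|z|>\frac12$. We claim that for fixed $a$, $|z|\le\frac14$, $0<r\le\frac18$ and $p\ge2$,
$$\|\mathbb E_nF_a(z+rn)-F_a(z)\|_p\le Cr^2\big(\sqrt{p/m}+p/m\big). \tag{9}$$

Write $z=\rho e$ with $|e|=1$, and $n=n_1e+n_\perp\omega$ with $n_\perp\ge0$. Here $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $(n_1,n_\perp)$. By (5), the event $r|n|>\frac14$ contributes at most $Cr^4/m$. On its complement, all the points below have norm at most $\frac12$, and we split the increment at $z'=z+rn_1e$.

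Along the line through $e$ we have $F_a(\rho e)=T_{\sqrt2\rho}f(Ge)$, with $f$ as in Step 1. The symmetry $n_1\mapsto-n_1$ turns the average of $F_a(z')-F_a(z)$ into an average of second differences. By Lemma 1, its $L^p$ norm is at most $Cpr^2\,\mathbb En_1^2=Cpr^2/m$.

For the orthogonal part, fix $(n_1,n_\perp)$ and put
$$s=\tfrac12-|z'|^2,\qquad h=rn_\perp/\sqrt s,\qquad \tilde f=R(a+Gz'+\sqrt s\,\cdot).$$
Then $s\ge\frac14$, $h^2\le\frac12$, and
$$F_a(z'+rn_\perp\omega)-F_a(z')=(T_h\tilde f-T_0\tilde f)(G\omega).$$
When averaging over $\omega$, symmetry lets us replace $T_h\tilde f-T_0\tilde f$ by its even part $\varphi=\frac12(T_h\tilde f+T_{-h}\tilde f)-T_0\tilde f$. This function is centred and depends on $G$ only through $Ge$. By Lemma 1, $\|\varphi\|_p\le Cpr^2n_\perp^2$. Applying Lemma 2 and averaging over $(n_1,n_\perp)$ proves (9).

**Step 4: A uniform bound over all scales.** For $j\ge0$, let $r_j=2^{-j-3}$ and $M_j(v,z)=\mathbb E_nH(v,z+r_jn)$. Consider the field
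$$Y_j(a,z')=\big(\mathbb E_nF_a(z'+\sqrt3\,r_{j+1}n)-F_a(z')\big)\,\mathbf 1\{|z'|\le\tfrac14\}.$$
For $|v|\le B$ and $|z|\le b$, put
$$Q=\mathcal N(v,\tfrac12I)\otimes\mathcal N\big(z,\tfrac{r_{j+1}^2}mI\big),\qquad Q_0=\mathcal N(0,\tfrac12I)\otimes\mathcal N\big(0,\tfrac{r_{j+1}^2+b^2}mI\big).$$
Since $r_j^2=4r_{j+1}^2$, the difference $M_j-M_{j+1}$ equals $\mathbb E_QY_j$ up to an error of at most $Q(|z'|>\frac14)$. By (5), this error is at most $C16^{-j}/m$.

Let $\ell_j=\log(1+b^2/r_{j+1}^2)$. By (3) and the inequality $u/(1+u)\le\log(1+u)$,
$$D_2(Q\|Q_0)\le p_j:=2B^2+2m\ell_j+t+j .$$
By (9) and Lemma 3, with probability at least $1-e^{-t-j}$, every such $(v,z)$ satisfies
$$|\mathbb E_QY_j|\le Cr_j^2\big(\sqrt{p_j/m}+p_j/m\big).$$
Both $\sqrt{\ell_j}$ and $\ell_j$ are at most $2b/r_{j+1}$, so these bounds sum over $j$ to at most $C(B+\sqrt t)/\sqrt m$. Also $M_j\to H$ by continuity. Hence, with probability at least $1-2e^{-t}$,
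$$|M_j(v,z)-H(v,z)|\le C\Delta\qquad\text{for all }j\ge0,\ |v|\le B,\ |z|\le b. \tag{10}$$

**Step 5: The lift matches the original.** Choose $j$ with $b\le r_j<2b$. Define
$$X(z')=\operatorname{dist}\big(Gz'/|z'|,\ \mathcal A_{|z'|}\big)\qquad\text{for }0<|z'|\le\tfrac12,$$
and $X=0$ elsewhere. For fixed $z'$, the vector $Gz'/|z'|$ is standard Gaussian. Step 1 and Gaussian isoperimetry give $\|X(z')\|_p\le C\sqrt p$. Apply Lemma 3 with $Q_0=\mathcal N(0,r_j^2I/m)$ and $p=m$. With probability at least $1-e^{-m}$,
$$\mathbb E_nX(z+r_jn)^2\le Cm\qquad\text{for all }|z|\le b. \tag{11}$$

Now take $(x,y)\in\Gamma$ and $|v|\le B$. Put $z=y/\sqrt m$ and $z'=z+r_jn$. If $|n|\le2$, then $\rho=|z'|\le5b\le\frac12$, and we can write
$$Gz'=x'+\rho\zeta,\qquad \zeta\in\mathcal A_\rho,\qquad |x'|\le5B\,X(z')/\sqrt m .$$
By (6), $|H(v,z')-J(v+x')|\le Cb(B+|x'|)$. Moreover $x'-x=(Ay-x)+r_jGn-\rho\zeta$, so
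$$\|x'-x\|_*\le\eta+2b\|Gn\|_*+CbB .$$
Combining these two bounds with (7) gives
$$|H(v,z')-J(x+v)|\le C\big(1+X(z')/\sqrt m\big)\big(\eta+bB+b\|Gn\|_*\big).$$
Average over $n$, using Cauchy–Schwarz, (8) and (11). The event $|n|>2$ adds at most $1/m$. We obtain $|M_j(v,z)-J(x+v)|\le C\Delta$. Together with (10), this proves (4).

**Step 6: The sketch matches the lift.** Let $\lambda^2=1-r_0^2$. For $z'\in\mathbb R^m$, write $w=z'+\lambda n$ and define
$$Z(z')=\mathbb E_nR(Gw/|w|)-H(0,z'),\qquad \beta(z')=m^{-1/2}+\big||z'|^2-r_0^2\big| .$$
With $z=y/\sqrt m$ and $Q=\mathcal N(z,r_0^2I/m)$, we have $J^G(y)-M_0(0,z)=\mathbb E_QZ$.

We claim that $\|Z(z')\|_p\le C\sqrt p\,\beta(z')$ for $2\le p\le m$. This is trivial if $|z'|>\frac12$, since $|Z|\le1$. Otherwise write $z'=\rho e$, so that $H(0,z')=T_\rho R(Ge)$. Also write $w/|w|=ce+\sqrt{1-c^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $c$. For fixed $c$, Lemmas 2 and 1 give
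$$\big\|\mathbb E_\omega R(cGe+\sqrt{1-c^2}\,G\omega)-T_cR(Ge)\big\|_p\le C\sqrt{p/m},$$
$$\|T_cR-T_\rho R\|_p\le C\sqrt p\,|c-\rho| .$$
The second bound also holds when $|c|>\frac34$, because then $|c-\rho|>\frac14$. Since $c|w|=\rho+\lambda n_1$, we have $|c-\rho|\le\big||w|^2-1\big|+|n_1|$. The right-hand side has expectation at most $C\beta(z')$, which proves the claim.

Apply Lemma 3 to $Z/\beta$ with $Q_0=\mathcal N(0,r_0^2I/m)$ and $p=64B^2+t$. Since $b^2\le m^{-1/2}$, we have $\mathbb E_Q\beta^2\le C/m$. By Cauchy–Schwarz, with probability at least $1-e^{-t}$,
$$|J^G(y)-M_0(0,y/\sqrt m)|\le C\sqrt{p/m}\le C\Delta\qquad\text{for all }y\in\mathbb B_m .$$
Together with (10) and Step 5, this gives $|J^G(y)-J(x)|\le C\Delta$ on $\Gamma$. The failure probabilities total at most $7e^{-t}\le\delta$. $\square$

We next show that the order $B^4/\varepsilon^2$ cannot be improved. The lower bound allows any low-dimensional function, including one designed with full knowledge of the reward.

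**Theorem 2 (Optimality of the Dimension).** *Let $B\ge1$, $0<\varepsilon\le\frac1{250}$ and $d\ge k:=\lfloor B^4/(160\varepsilon)^2\rfloor$. There is a reward $R:\mathbb R^d\to[0,1]$ such that $J$ is not $(B,\varepsilon)$-equivalent to any function on $\mathbb R^m$ with $m<k$.*

*Proof.* We use a trigonometric reward that depends on the first $k$ coordinates, and work in their span. Let $s=1/(2\sqrt k)$ and write $(1-2is)^{-k/2}=\alpha e^{i\vartheta}$, where $\alpha=(1+1/k)^{-k/4}\ge e^{-1/4}$. Take
$$R(a)=\tfrac12+\tfrac12\sin(s|a|^2-\vartheta).$$
The characteristic function of $|x+\xi|^2$ at $s$ is $(1-2is)^{-k/2}\exp\big(is|x|^2/(1-2is)\big)$. Therefore
$$J(x)=\tfrac12+\tfrac\alpha2\,e^{-2s\theta}\sin\theta,\qquad \theta=\frac{s|x|^2}{1+4s^2}.$$
Since $k\ge B^4$, every $x$ with $B/2\le|x|\le B$ has $B^2/(16\sqrt k)\le\theta\le\frac12$. For these $x$,
$$J(x)-J(0)\ge\tfrac12e^{-3/4}\cdot0.9\,\theta>\frac{B^2}{80\sqrt k}\ge2\varepsilon. \tag{12}$$

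Suppose $\Gamma$ witnesses equivalence to a function $J'$ on $\mathbb R^m$ with $m<k$. Choose finitely many $x_i\in\mathbb R^k$ of norm $B$ such that each unit vector $e\in\mathbb R^k$ has $|\langle e,x_i\rangle|>B/2$ for some $i$. Choose $y_i$ with $(x_i,y_i)\in\Gamma$, and set
$$c_i(e)=\operatorname{sign}\langle e,x_i\rangle\,\big(|\langle e,x_i\rangle|-\tfrac B2\big)_+,\qquad (x(e),y(e))=\frac{\sum_ic_i(e)\,(x_i,y_i)}{\sum_i|c_i(e)|}\in\Gamma .$$
This map is continuous and odd, and $\langle x(e),e\rangle\ge B/2$. By the Borsuk–Ulam theorem, $y(e)=0$ for some $e$. Both $(x(e),0)$ and $(0,0)$ then lie in $\Gamma$, so $|J(x(e))-J(0)|\le2\varepsilon$. This contradicts (12). $\square$

We now spell out what equivalence preserves. Say that a pair $(x,y)$ has *weight* $\tau$ if it lies in $(\tau/B)\Gamma$. Every vector on either side has a partner with weight equal to its own norm. The *pass height* between two points is the supremum, over paths joining them inside the ball, of the lowest value on the path. It measures how far a local method must descend to move from one peak to another.

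**Corollary 1.** *On the event of Theorem 1, the following hold.*

1. *If $(x,y)$ has weight $B-r$, where $0\le r\le B$, then $\max_{|v|\le r}J(x+v)$ and $\max_{|w|\le r}J^G(y+w)$ differ by at most $\varepsilon$.*
2. *If $(x,y)$ has weight $B-1$, then $|\nabla J(x)|$ and $|\nabla J^G(y)|$ differ by at most $2\varepsilon^{2/3}$. The positive parts of the largest Hessian eigenvalues differ by at most $5\sqrt\varepsilon$.*
3. *If $(x,y),(x',y')\in\Gamma$, then the pass height of $J$ between $x,x'$ and that of $J^G$ between $y,y'$ differ by at most $\varepsilon$.*

The proof is in Appendix B.

## 4 Applications

### 4.1 Simulating Analytic Policy Gradients

In the sketch, the score function estimator with $N$ rollouts has mean squared error at most $m/N$, whatever the value of $d$. The next result shows that its learning curve is also a learning curve of almost exact gradient updates on the original problem.

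**Corollary 2.** *On the event of Theorem 1, consider iterates $y_k=\sum_{j<k}c_{kj}\hat g_j$, where $\sum_j|c_{kj}|\le B-1$ and $|\hat g_j-\nabla J^G(y_j)|\le\gamma\le\frac12$. There are $g_j\in\mathbb R^d$ such that the iterates $x_k=\sum_{j<k}c_{kj}g_j$ satisfy, for all $k$,*
$$|g_k-\nabla J(x_k)|\le\gamma+3\varepsilon^{1/3},\qquad |J(x_k)-J^G(y_k)|\le\varepsilon .$$

The proof is in Appendix B. The coefficients $c_{kj}$ can encode step sizes, momentum or averaging. Any guarantee on the return of such a method that tolerates small gradient errors therefore transfers to sampling in the sketch. The number of rollouts is polynomial in the number of steps, the total step size and the inverse accuracy. It does not depend on $d$, and no critic is required.

### 4.2 Global Optimisation and Spurious Local Maxima

The sketch also allows an entire trust region to be searched. We use truncated importance sampling over a finite net, as in Papini et al. (2019). Chatterjee & Diaconis (2018) showed that importance sampling for a single target at KL divergence $\kappa$ takes about $e^{\kappa}$ samples. Optimising over all mean shifts turns out to have the same exponent, in every dimension.

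**Theorem 3 (Dimension-Free Global Search).** *Let $\kappa\ge\frac12$ and $\varepsilon\in(0,\frac12]$. There is an algorithm that uses*
$$\exp\big(\kappa+2\sqrt{\kappa\log(14/\varepsilon)}\big)\cdot\operatorname{poly}(\kappa,1/\varepsilon)$$
*rollouts and returns a policy $\mathcal N(\mu,sI_d)$ with $1-\varepsilon^2\le s\le1$. For every $d$ and $R$, with probability at least $0.9$,*
$$J_s(\mu)\ge\max_{|v|^2\le2\kappa}J(v)-\varepsilon\qquad\text{and}\qquad J_s(\mu)\ge\max_{|v|^2\le2\kappa}J_s(\mu+v)-\varepsilon. \tag{13}$$
*Conversely, let $\kappa\ge5$ and $d\ge C\kappa^{3/2}$. Any algorithm with the first guarantee needs at least $e^{\kappa-3\sqrt{2\kappa}}-1$ rollouts, even if it may return an arbitrary policy.*

*Proof.* Put $r=\sqrt{2\kappa}$, $\gamma=\varepsilon/14$ and $B=r(1+1/\gamma)$. Draw a sketch as in Theorem 1, with accuracy $\gamma$ and $\delta=0.05$. Let $\mathcal W\ni0$ be a $\gamma$-net of the radius-$r$ ball in $\mathbb R^m$ with at most $(3r/\gamma)^m$ points. Let
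$$L=\exp\big(\kappa+2\sqrt{\kappa\log(1/\gamma)}\big).$$

Start at $y=0$. In each round, perform $N$ sketched rollouts at $y+\xi_i$, with outcomes $o_i$. For $w\in\mathcal W$, compute
$$\hat J(w)=\frac1N\sum_io_i\min\big\{L,\ e^{\langle w,\xi_i\rangle-|w|^2/2}\big\}.$$
Move $y$ by the maximiser $w$ if $\hat J(w)\ge\hat J(0)+5\gamma$, and stop otherwise. Allow at most $\lfloor1/\gamma\rfloor$ moves. Return the lift $\mu=Gy/\sqrt m$, $s=1-|y|^2/m$.

As an estimate of $J^G(y+w)$, the statistic $\hat J(w)$ has bias at most $\mathbb P(|w|^2/2+|w|Z>\log L)\le\gamma$, where $Z\sim\mathcal N(0,1)$. Its summands lie in $[0,L]$ and have second moment at most $L$. Take $N=\lceil CLm\gamma^{-2}\log(3r/\gamma)\rceil$. By Bernstein's inequality and a union bound, all estimates in all rounds are within $2\gamma$ of their targets with probability at least $0.95$.

On this event each move gains at least $\gamma$, so the stopping test is met within the allowed number of moves, and $|y|\le B-r$. By (1) and the stopping test, the final point satisfies
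$$J^G(y)\ge\max_{|w|\le r}J^G(y+w)-10\gamma .$$
The first round and monotonicity also give $J^G(y)\ge\max_{|w|\le r}J^G(w)-10\gamma$. Take a partner of $y$ with weight $B-r$. Part 1 of Corollary 1, the equivalence and (4) transfer both inequalities to the lift, with an additional loss of at most $4\gamma$. This proves (13).

For the converse, we use a standard needle construction. Let $e$ be a uniformly random unit vector, and let
$$R(a)=\mathbf 1\{a\ne0,\ \langle e,a\rangle\ge(r-3)|a|/\sqrt d\}.$$
For $a\sim\mathcal N(re,I)$, with probability at least $0.9$ we have $|\langle e,a\rangle-r|\le2$ and $|a|^2\le(r+2)^2+d+7\sqrt{2d}$. When $d\ge Cr^3$, this gives $|a|/\sqrt d\le1+1/r$ and hence $R(a)=1$. Thus $J(re)\ge0.9$, and a successful algorithm has expected return at least $0.9\cdot0.4>\frac13$.

By the spherical cap bound, a fixed action is rewarded with probability at most $e^{-(r-3)^2/2}$ over $e$. Fix the algorithm's randomness and consider its run when all $N$ rollouts return zero. A union bound over those actions and a draw from its output policy bounds the expected return by $(N+1)e^{-(r-3)^2/2}$. The claim follows. $\square$

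The net search takes time exponential in $m$, so Theorem 3 is a statement about samples. Also, the returned mean need not lie in the original ball: when $d\gg m$, it has a large component that acts as exploration noise. This is why there is no conflict with lower bounds that grow with $d$ for zeroth-order optimisation over a fixed ball (Duchi et al., 2015).

### 4.3 Revisiting Low Effective Dimension

Theorem 1 does not hold merely because $J$ depends on few directions. Let $B\ge12$, $d=\lfloor e^{B^2/32}/10\rfloor$ and $R(a)=\mathbf 1\{\max_ia_i\ge B/2\}$. Then $J(Be_i)\ge0.9$ for each coordinate vector $e_i$. A union bound gives $J(x)\le0.1$ whenever $|x|\le B/4$.

Any orthogonal projection $\Pi$ of rank at most $d/16$ has $|\Pi e_i|\le\frac14$ for some $i$. The points $Be_i$ and $B\Pi e_i$ have the same projection, yet their returns differ by at least $0.8$. Hence no function of $\Pi x$ approximates $J$ on the ball to within $\frac14$. This objective has linear effective dimension exponential in $K$, while a sketch of dimension $O(K^2)$ reproduces it to any fixed accuracy.

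## 5 Conclusions

We showed that Gaussian policy landscapes have worst-case intrinsic dimension $\Theta(K^2/\varepsilon^2)$, and that a random subspace attains it for every bounded reward. Within a KL ball, the ambient dimension therefore need not enter the number of rollouts, either for following the policy gradient or for finding the global optimum.

The reduction is useful when $d\gg K^2/\varepsilon^2$. Here $K$ is measured between the Gaussian search distributions, and it can exceed the divergence between the trajectory distributions they induce. We leave open whether that smaller divergence can be used, and whether the theorem extends to nonlinear policies that explore only through action noise.

## References

- Aghajanyan, A., Gupta, S., Zettlemoyer, L. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. *ACL*, 2021.
- Audibert, J.-Y., Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
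- Chatterjee, S., Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Ciosek, K., Whiteson, S. Expected policy gradients. *AAAI*, 2018.
- Duchi, J., Jordan, M., Wainwright, M., Wibisono, A. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
- Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- Epperson, J. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 1989.
- Fellows, M., Ciosek, K., Whiteson, S. Fourier policy gradients. *ICML*, 2018.
- Ghazi, B., Kamath, P., Raghavendra, P. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018.
- Johnson, W., Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
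- Larsen, B., Fort, S., Becker, N., Ganguli, S. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. *ICLR*, 2022.
- Li, C., Farkhoor, H., Liu, R., Yosinski, J. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- Liang, Q., et al. The blessing of dimensionality in LLM fine-tuning: a variance–curvature perspective. arXiv:2602.00170, 2026.
- Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- Malladi, S., et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Montenegro, A., Mussi, M., Metelli, A. M., Papini, M. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., Restelli, M. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
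- Papini, M., Metelli, A. M., Lupo, L., Restelli, M. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.
- Qiu, X., et al. Evolution strategies at scale: LLM fine-tuning beyond reinforcement learning. Preprint, 2025.
- Sehnke, F., et al. Parameter-exploring policy gradients. *Neural Networks*, 2010.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D., de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.
- Weissler, F. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 1979.
- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A Gaussian Estimates

*Proof of Lemma 1.* Let $\rho$ be real with $|\rho|\le\frac34$, and let $w$ be complex with $|w-\rho|\le1/(4\sqrt p)$. The function $N_p$ is a norm on the real plane, and $|u|\le N_p(u)\le\sqrt p\,|u|$. Hence
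$$N_p(wu)\le|\rho|\,N_p(u)+\sqrt p\,|w-\rho|\,|u|\le N_p(u).$$
For a polynomial $f$, the $L^p$-valued polynomial $w\mapsto T_wf$ is therefore bounded by $\|f\|_p$ on this disc. Cauchy's estimates give
$$\|\partial_\rho^kT_\rho f\|_p\le k!\,(4\sqrt p)^k\|f\|_p .$$
Integrating the cases $k=1,2$ proves both inequalities with an extra factor $\|f\|_p$. They extend to bounded $f$ because polynomials are dense in Gaussian $L^p$ and $T_\rho$ is a contraction for real $\rho$. $\square$

*Proof of Lemma 2.* Condition on $Ge$. For a fixed orthonormal basis $\omega_1,\dots,\omega_{m-1}$ of $e^\perp$, the vectors $G\omega_i$ are independent standard Gaussians. Bernstein's inequality for sub-exponential variables gives the claimed bound for $\frac1{m-1}\sum_i\varphi(G\omega_i)$. Averaging this expression over a uniformly random basis yields $\mathbb E_\omega\varphi(G\omega)$, and averaging preserves the bound by Minkowski's inequality. $\square$

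*Proof of Lemma 3.* By Fubini's theorem and Markov's inequality, $\|X\|_{L^p(Q_0)}\le e\Lambda$ with probability at least $1-e^{-p}$. Let $\psi=dQ/dQ_0$, and let $p'\le2$ be the conjugate exponent of $p/2$. Interpolating between $L^1(Q_0)$ and $L^2(Q_0)$ gives
$$\|\psi\|_{L^{p'}(Q_0)}\le(\mathbb E_{Q_0}\psi^2)^{2/p}\le e^2 .$$
Hölder's inequality now gives $\mathbb E_QX^2\le e^2(e\Lambda)^2$. $\square$

## B Proofs of the Corollaries

Because $\Gamma$ is convex and symmetric, weights add under sums and scale by $|c|$ under multiplication by $c$. A pair of weight $\tau$ also has every larger weight, and both of its vectors have norm at most $\tau$. Pairs of weight $B$ have returns within $\varepsilon$ of each other.

*Proof of Corollary 1.* For part 1, any displacement of norm at most $r$, on either side, has a partner of weight $r$. Adding this pair to $(x,y)$ gives a pair of weight $B$.

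For part 2, let $(v,w)$ have weight $1$ and put $\varphi(h)=J(x+hv)-J^G(y+hw)$. Then $|\varphi|\le\varepsilon$ on $[-1,1]$, and $|\varphi^{(k)}|\le\sqrt{k!}$ by (1). For $0<h\le1$, central differences give
$$|\varphi'(0)|\le\varepsilon/h+h^2/2,\qquad |\varphi''(0)|\le4\varepsilon/h^2+h^2/2 .$$
Taking $h=\varepsilon^{1/3}$ and $h=\varepsilon^{1/4}$ respectively yields
$$|\varphi'(0)|\le2\varepsilon^{2/3},\qquad|\varphi''(0)|\le5\sqrt\varepsilon. \tag{14}$$
The pairs of weight $1$ project onto both unit balls, so maximising over them proves the claim.

For part 3, it suffices by continuity to consider polygonal paths. Choose a partner for each vertex, using the given partners at the endpoints. By convexity, the two resulting paths are matched at every point. $\square$

*Proof of Corollary 2.* We construct $g_k$ inductively so that $(g_k,\hat g_k)$ has weight $1$. If this holds for all earlier indices, then $(x_k,y_k)$ has weight $B-1$, which gives the bound on returns.

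Write $\nabla J^G(y_k)=\ell w$ with $|w|=1$ and $0\le\ell\le\frac12$. Let $(v,w)$ have weight $1$, and put $\nu=2\varepsilon^{2/3}$. By (14) and Corollary 1, $\langle\nabla J(x_k),v\rangle\ge\ell-\nu$ and $|\nabla J(x_k)|\le\ell+\nu$. Hence
$$|\ell v-\nabla J(x_k)|^2\le4\ell\nu+\nu^2\le8\varepsilon^{2/3}.$$
Let $v'$ be a partner of $\hat g_k-\ell w$ with weight $\gamma$, and set $g_k=\ell v+v'$. Then $(g_k,\hat g_k)$ has weight $\ell+\gamma\le1$, and $|g_k-\nabla J(x_k)|\le\gamma+3\varepsilon^{1/3}$. $\square$
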